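# Bandits with Preference Feedback: Minimax Regret under Adaptive Candidate Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that learns from pairwise preferences often receives its candidates from a generator that has reacted to earlier feedback. For kernelized utilities and large candidate sets, the known guarantees that tolerate this adaptivity lose a polynomial factor. We show that the loss is real for confidence intervals but can be avoided in the regret. For a Matérn kernel of smoothness $\nu$ in dimension $d$, intervals proportional to the posterior standard deviation need a multiplier of $\tilde\Theta(T^{d/(4\nu+4d)})$, whatever the estimator. Nevertheless, against an adaptive adversary offering at most $A\in[2,\infty]$ candidates per round, the minimax dueling regret is
$$\tilde\Theta\Big(\sqrt{T\,\min\big\{(AT)^{d/(2\nu+2d)},\ T^{d/(2\nu+d)}\big\}}\Big),$$
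the same as for candidates fixed in advance. For $K$ arms the rate is $\tilde\Theta(\sqrt{KT})$. The upper bounds follow from a nested form of Thompson sampling and minimax duality.

## 1 Introduction

In preference-based optimization, a learner proposes two actions and is told, with noise, which has the higher utility. Pásztor et al. (2024) study utilities in a reproducing kernel Hilbert space (RKHS). Their algorithm, MaxMinLCB, plays a Stackelberg game on confidence bounds and has regret $O(\gamma_T\sqrt T)$, where $\gamma_T$ is the information gain. Kayal et al. (2025) reach $\tilde O(\sqrt{\gamma_TT})$ by planning batches of comparisons on a fixed domain. The gap matters: for Matérn kernels with $\nu\le d/2$, the first bound is not sublinear.

Many applications do not permit such planning. Candidate responses come from a language model tuned on earlier comparisons, and a recommender's shortlist depends on earlier clicks. The learner must choose among whatever is offered, and may never see the same pair again.

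With numerical feedback, this difficulty can be handled locally. One cuts the domain into cells and fits a few parameters in each, so that adaptivity costs only logarithms. A comparison, however, measures one cell against another whose value is also unknown. Errors then travel through a comparison graph that the adversary builds after seeing the noise. We determine what this costs.

**Contributions.**

- We find the minimax regret under adaptive candidate sets, up to logarithms, for every Matérn smoothness, dimension and number of candidates (Theorem 3). For $K$ Bradley–Terry arms we improve $\tilde O(K\sqrt T)$ to the optimal $\tilde O(\sqrt{KT})$.
- We give a posterior sampling rule, NestedTS, whose Bayesian regret attains these rates for arbitrary priors on a finite domain (Theorem 5).
- We determine the optimal multiplier of preference-based Matérn confidence intervals (Theorem 1). It is polynomial in $T$, so our regret bounds cannot be obtained just by sharpening that multiplier in the usual analysis.
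- We confirm the conjecture of Pásztor et al. that MaxMinLCB does not need its set of plausible maximizers (Proposition 2).

The results are statistical. The worst-case learner is obtained from a minimax theorem, and we make no claim of computational efficiency.

## 2 Related Work

Dueling bandits (Yue et al., 2012) with changing candidates have been studied mostly for linear utilities (Saha, 2021; Bengs et al., 2022). In dimension $K$, confidence ellipsoids give regret $\tilde O(K\sqrt T)$. The staged methods that save a factor $\sqrt K$ need candidates that are independent of past noise. The reduction of Saha and Krishnamurthy (2022) to online regression tolerates adaptivity, at the price of a factor $\sqrt A$. For finite arms and general totally ordered preferences, Saha and Gaillard (2021) give an instance-dependent lower bound with one term for every pair of arms.

For kernelized utilities, the closest works are Pásztor et al. (2024) and Kayal et al. (2025). Ben Yahmed et al. (2026) treat general classes on a fixed domain. Their leading term is free of the link curvature and still scales as $\gamma_T\sqrt T$ for kernels. With numerical feedback, Janz et al. (2020) use partitions of the domain, and Scarlett et al. (2017) prove lower bounds with bump functions.

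Vakili et al. (2021) ask whether adaptivity must widen kernel confidence intervals. Lattimore (2023) and Hu and Simchi-Levi (2026) show that it must in the worst case over kernels, using constructions with a linear component. Theorem 1 borrows Lattimore's idea of steering the design so that two hypotheses predict the same observations. Our sampling rule also resembles posterior matching (Shayevitz and Feder, 2011).

The closest technique to ours is that of Jin (2026). For linear bandits with numerical rewards, dimension $K$ and $A\le K$ adaptive candidates, the minimax regret is $\tilde\Theta(A^{1/4}\sqrt{KT})$ when $T\ge K^2$. Adaptivity is therefore not free in general. Jin's learner competes with an oracle that repairs a predictor, and the factor $A^{1/4}$ balances the number of repairs against their accuracy. Our oracle repairs only averages over opponents, which removes this trade-off.

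We also use the mistake bound of Hardt and Rothblum (2010), the analyses of posterior sampling by Russo and Van Roy (2014, 2016), and minimax duality as in Bubeck et al. (2015). Drawing both actions by posterior sampling goes back to Wu and Liu (2016).

## 3 Problem Setting

An *environment* consists of a utility $f:\mathcal X\to\mathbb R$ and a rule for producing candidates. In round $t$, the rule offers a nonempty compact set $\mathcal X_t\subseteq\mathcal X$ with $|\mathcal X_t|\le A$, where $A\in\{2,3,\dots,\infty\}$. This set may depend arbitrarily on $f$ and on all past actions and feedback. Randomized rules are mixtures of deterministic ones.

The learner selects $x_t,x_t'\in\mathcal X_t$ and observes
$$y_t\sim\mathrm{Ber}\big(s(h(x_t,x_t'))\big),\qquad h(x,x')=f(x)-f(x'),\qquad s(a)=(1+e^{-a})^{-1}.$$
Let $\psi=s-\frac12$, which is odd and $\frac14$-Lipschitz. Let $x_t^\star$ maximize $f$ on $\mathcal X_t$, with ties broken in a fixed way. The dueling regret is
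$$R^{\rm D}(T)=\frac12\sum_{t=1}^T\Big[\psi\big(h(x_t^\star,x_t)\big)+\psi\big(h(x_t^\star,x_t')\big)\Big].$$
The minimax regret $\mathfrak R(T,A)$ is the infimum over learners of the supremum over environments of $\mathbb E R^{\rm D}(T)$. Taking $\mathcal X_t=\mathcal X$ gives the setting of Pásztor et al. Sets of the form $\{z_t\}\times\mathcal X'$ model contexts.

We consider two classes of utilities.

- **Matérn class.** Here $\mathcal X=[0,1]^d$ and $\|f\|_k\le B$, where $k$ is a Matérn kernel of smoothness $\nu>0$ with $k(x,x)\le1$.
- **$K$-armed class.** Here $\mathcal X=\{1,\dots,K\}$ and $|f|\le B$.

The symbol $\lesssim$ hides constants that may depend on $B$, $k$ and $d$, but never on $T$, $A$ or $K$.

## 4 Kernelized Confidence Sequences with Adaptive Comparisons

We first examine the obvious route to a better regret bound, which is to narrow the confidence intervals. Fix a regularizer $\rho>0$, treated as a constant. The posterior standard deviation of the dueling kernel of Pásztor et al. can be written as
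$$\sigma^{\rm D}_T(u,v)=\sup\Big\{g(u)-g(v):\ \|g\|_k^2+\rho^{-1}\sum_{t\le T}\big(g(x_t)-g(x_t')\big)^2\le1\Big\}.\tag{1}$$
Let $\beta_T^\star$ be the infimum of all $\beta$ for which some estimator $\hat h$ satisfies
$$\mathbb P\big(\forall u,v:\ |\hat h(u,v)-h(u,v)|\le\beta\,\sigma_T^{\rm D}(u,v)\big)\ge\tfrac34$$
for every $f$ in the class and every adaptive choice of pairs. Stating the intervals for $s(h)$ instead changes only constants.

**Theorem 1 (Optimal Confidence Multiplier).** *For the Matérn class and all sufficiently large $T$,*
$$(T/\log T)^{d/(4\nu+4d)}\ \lesssim\ \beta_T^\star\ \lesssim\ T^{d/(4\nu+4d)}.$$
*The lower bound holds for a single pair $(u,v)$ and a single deterministic sampling rule. This rule uses only past feedback and may be known to the estimator.*

**Proof Sketch.** Take $N$ items of utility $\pm\Delta$, and a ladder of reference points whose utilities rise from $f(v)=-\Delta$ to $f(u)=\Delta$. Match each item with the rung against which its predicted chance of winning is closest to $\frac12$. The outcomes are then nearly indistinguishable from fair coins, which is also what $f=0$ produces. Meanwhile, the comparisons create so many paths from $u$ to $v$ that $\sigma_T^{\rm D}(u,v)\lesssim\Delta/\sqrt N$. The full proof is in Appendix A.1.

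The usual analysis multiplies the regret by this polynomial factor. The Stackelberg rule itself extends to adaptive candidates with no further loss.

**Proposition 2 (Unrestricted MaxMinLCB).** *Let $|\hat f|\le B$, and let $\omega$ be a pseudometric with $|s(\hat f(x)-\hat f(x'))-s(h(x,x'))|\le\omega(x,x')$ on $\mathcal X_t$. Suppose $(x_t,x_t')$ solves*
$$\max_{x\in\mathcal X_t}\ \min_{x'\in\mathcal X_t}\ s\big(\hat f(x)-\hat f(x')\big)-\omega(x,x').$$
*Then the regret in round $t$ is at most $(2+\kappa_0/4)\,\omega(x_t,x_t')$, where $\kappa_0=1/\dot s(2B)$.*

The proof is in Appendix A.2. By (1), every multiple of $\sigma_t^{\rm D}$ is a pseudometric. Summing over rounds therefore recovers Theorem 6 of Pásztor et al., up to constants, without the restriction to plausible maximizers. This is what they conjectured.

## 5 Main Results: Minimax Regret under Adaptive Candidates

**Theorem 3 (Minimax Regret).** *Let $m_\star=\min\{(AT)^{d/(2\nu+2d)},\,T^{d/(2\nu+d)}\}$. For the Matérn class, all sufficiently large $T$ and all $A\ge2$,*
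$$\sqrt{m_\star T}\ \lesssim\ \mathfrak R(T,A)\ \lesssim\ \sqrt{m_\star T}\,\log^4T.$$
*For the $K$-armed class with $2\le K\le T$ and all $A\ge2$,*
$$\sqrt{KT}\ \lesssim\ \mathfrak R(T,A)\ \lesssim\ \sqrt{KT}\,\log^3T.$$
*Both lower bounds hold for candidate sets fixed in advance.*

In particular, unrestricted adaptive candidate sets allow regret $\tilde O(T^{(\nu+d)/(2\nu+d)})$. This is the optimal rate for *numerical* feedback on a *fixed* domain.

### 5.1 Local Models

We use the utility class only through the following structure. A class has an *$(m,b,\varepsilon)$-local model* if there are

- a partition of $\mathcal X$ into cells $C_1,\dots,C_m$,
- features $\phi:\mathcal X\to\mathbb R^p$ with $\|\phi\|_2\le1$, and
- a finite set of functions $\mathcal G$ with $\log|\mathcal G|\le b$,

such that every $f$ in the class admits $g\in\mathcal G$ and $\theta_1,\dots,\theta_m\in\mathbb R^p$ with
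$$|f(x)-g(x)-\langle\theta_i,\phi(x)\rangle|\le\varepsilon\qquad\text{for all }i\text{ and }x\in C_i.$$
We require $|f|,|g|,\|\theta_i\|_2\le S$, and treat $p$ and $S$ as constants. The $K$-armed class has a $(K,0,0)$-local model. For the Matérn class, $g$ describes the few cells in which $f$ is rough.

**Proposition 4.** *Let $m$ be a power of $2^d$ and let $0<\varepsilon\le\frac12$. The Matérn class has an $(m,b,\varepsilon)$-local model with $p,S\lesssim1$ and $b\lesssim\varepsilon^{-2}m^{-2\nu/d}\log(1/\varepsilon)$. There is a constant $c_1$ such that $b=0$ is possible whenever $\varepsilon\ge c_1m^{-\nu/d}$.*

The proof is in Appendix C.

### 5.2 Action Selection Strategy

Suppose $\mathcal X$ is finite and the environment is drawn from a known prior. Let $\pi_t$ be the posterior law of $x_t^\star$, given everything observed so far, including $\mathcal X_t$.

For $j=1,\dots,\lceil\log_2(mT)\rceil$, the $j$-th *tier* is the union of the cells with $2^{-j}<\pi_t(C_i)\le2^{1-j}$. The other cells form a *residual block*, of mass at most $1/T$. We define four nested partitions of the support of $\pi_t$:

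- $\mathcal P^0_t$ consists of single points;
- $\mathcal P^1_t$ consists of cells;
- $\mathcal P^2_t$ consists of the tiers and the residual block;
- $\mathcal P^3_t$ has a single block.

> **Algorithm 1: NestedTS**
>
> For $t=1,\dots,T$:
> 1. Observe $\mathcal X_t$ and compute $\pi_t$.
> 2. Draw $x_t\sim\pi_t$ and, independently, a level $\ell_t$ uniformly from $\{1,2,3\}$.
> 3. Draw $x_t'$ from $\pi_t$ conditioned on the block of $\mathcal P_t^{\ell_t}$ that contains $x_t$.
> 4. Play $(x_t,x_t')$ and observe $y_t$.

Both actions have law $\pi_t$. Their coupling changes what is learned in a round, but not the expected regret of that round.

**Theorem 5.** *Let $\mathcal X$ be finite and $T\ge2$, and suppose the class has an $(m,b,\varepsilon)$-local model with $m\le T$. For every finitely supported prior over environments, NestedTS satisfies*
$$\mathbb ER^{\rm D}(T)\lesssim\Big(\sqrt{T(m+Ab)}+\varepsilon T\Big)\log^3T,$$
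*where $Ab=0$ if $b=0$. The hidden constant depends only on $p$ and $S$. Moreover, there is a learner that satisfies the same bound in every environment.*

**Proof Sketch.** Consider a tier of about $N$ cells. The information ratio for choosing among them is of order $N$, and the unknown parameters have entropy $\tilde O(m)$. The standard argument therefore gives $\sqrt{NmT}$.

We replace the parameters by a much shorter description. To fit one cell, it is enough to know the average strength of the opponents it faced. An oracle keeps a running guess of these averages and issues a correction when the guess is wrong. Each average involves $N$ cells of similar weight, so one correction makes $N$ times the progress it would make on a single cell. Hence $\tilde O(m/N)$ corrections suffice.

Given the corrections, every cell has a confidence interval with a logarithmic multiplier. The learner never sees the corrections and pays for this through the information ratio, at a cost of $\tilde O(\sqrt{N\cdot(m/N)\cdot T})$. The factor $N$ cancels. Appendix B gives the complete proof.

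**Comparison to Prior Work.** The table omits logarithms. Its Matérn column uses $\nu=5/2$ and $d=5$ as an example.

| Method | Adaptive candidates | $K$ arms | Matérn example |
|---|---|---|---|
| MaxMinLCB | yes, by Proposition 2 | $K\sqrt T$ | $T$ |
| The same, regularized as in Whitehouse et al. (2023) | yes | $K\sqrt T$ | $T^{5/6}$ |
| Saha and Krishnamurthy (2022) | yes | $\sqrt{AKT}$ | $A^{1/2}T^{2/3}$ |
| Kayal et al. (2025) | no | $\sqrt{KT}$ | $T^{3/4}$ |
| **Theorem 3 (tight)** | yes | $\sqrt{KT}$ | $\min\{A^{1/6}T^{2/3},\,T^{3/4}\}$ |

For bounded $A$, the regression reduction already gives the optimal exponent. Theorem 3 improves polynomially on all the adaptive bounds as soon as $A$ grows polynomially. Unlike the guarantee for MaxMinLCB, it holds in expectation and for a known horizon.

## 6 Conclusion

Adaptive comparisons force kernel confidence intervals to widen by a polynomial factor. Yet for Matérn and finite-armed utilities, adaptive candidates cost only logarithmic factors in regret. The reason is that the information missing from a comparison becomes cheaper to describe as the number of plausible winners grows. It remains open whether a polynomial-time learner attains these rates. We have not optimized the logarithms or the dependence on $B$, which is exponential in our bounds.

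## A Proofs for Confidence Sequences

Lemmas 8–10 and the standard facts (F1)–(F3) are stated in Appendix C.

### A.1 Proof of Theorem 1

**Upper bound.** Let $r=\nu+d/2$. By (F3), the RKHS ball contains a sup-norm $\eta$-net of log-size $\lesssim\eta^{-d/r}$. Let $\hat f$ minimize $\sum_t(y_t-s(g(x_t)-g(x_t')))^2$ over $g$ in this net, and put $\hat h(x,x')=\hat f(x)-\hat f(x')$.

By Lemma 8 and the lower bound on $\dot s$ over $[-2B,2B]$, with probability at least $\frac34$,
$$\sum_t(\hat h-h)^2(x_t,x_t')\lesssim T\eta^2+\eta^{-d/r}.$$
For $\eta=T^{-r/(2r+d)}$, the right side is of order $T^{d/(2\nu+2d)}$. Since $\|\hat f-f\|_k\le2B$, applying (1) to multiples of $\pm(\hat f-f)$ gives the claim.

**Lower bound. Step 1: The instance.** For large $N$, set
$$M=\lceil N^{3/4}\rceil,\qquad\Delta=cN^{-1/2-\nu/d},\qquad n_0=\lceil\Delta^{-2}\rceil,\qquad n_1=\lceil24\Delta^{-2}\log N\rceil.$$
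For a small enough constant $c$, Lemma 10 provides items $z_1,\dots,z_N$ and rungs $a_0,\dots,a_M$ with the following property. For every $\xi\in\{\pm1\}^N$, some $f_\xi$ in the class satisfies
$$f_\xi(z_i)=\xi_i\Delta,\qquad f_\xi(a_j)=(2j/M-1)\Delta.$$
Put $u=a_M$ and $v=a_0$.

The sampling rule handles the items in order. For item $i$, let $\alpha$ be the current posterior probability of $\xi_i=1$, computed from its own outcomes under a uniform prior.

1. For $n_1$ rounds, compare $z_i$ with the rung against which its predicted chance of winning is closest to $\frac12$.
2. For the next $n_0$ rounds, compare $z_i$ with $u$ if the first stage ended with $\alpha\ge\frac12$, and with $v$ otherwise.

Any remaining rounds compare $u$ with itself. The rule needs $N(n_0+n_1)\le T$, which allows $N\asymp(T/\log T)^{d/(2\nu+2d)}$.

Let $\mathbb P_1$ denote the experiment with uniform $\xi$, and $\mathbb P_0$ the experiment with $f=0$.

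**Step 2: The transcripts are indistinguishable.** In one comparison, the two values of $\xi_i$ give logits that lie in $[-1,1]$ and differ by $2\Delta$. On this interval, the log-partition function $\log(1+e^a)$ has second derivative in $[\frac16,\frac14]$. The two outcome laws thus have KL divergence at most $\Delta^2/2$ and Bhattacharyya coefficient at most $e^{-\Delta^2/12}$.

The first stage therefore mislabels a given item with probability at most $e^{-n_1\Delta^2/12}\le N^{-2}$. A correctly labeled item has exactly fair outcomes in the second stage. Hence $\mathbb P_1$ is within total variation $1/N$ of the experiment $\mathbb Q$ in which all second-stage outcomes are fair coins.

The predicted chance of beating a rung of utility $a$ is $\alpha s(\Delta-a)+(1-\alpha)s(-\Delta-a)$. This function of $a$ is $\frac14$-Lipschitz and takes the value $\frac12$ on $[-\Delta,\Delta]$. So under $\mathbb Q$, every outcome has conditional bias at most $\Delta/(4M)$ given the observed past. For the transcripts,
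$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_0)\le Nn_1\frac{\Delta^2}{4M^2}=o(1).$$
The transcript laws under $\mathbb P_1$ and $\mathbb P_0$ are therefore $o(1)$ apart in total variation.

**Step 3: The posterior deviation is small.** Work under $\mathbb P_1$, and call the first $n_0$ comparisons of each item *early*. Let $Y_j^\pm$ count the early comparisons between rung $j$ and items with $\xi_i=\pm1$.

Let $\alpha_l$ be an item's posterior after $l<n_0$ comparisons. The quantity $\mathbb E\min(\alpha_l,1-\alpha_l)$ is the Bayes error of testing its sign. By Pinsker's inequality, it is at least $\frac12(1-\sqrt{l\Delta^2/4})\ge\frac14$. The next rung is a function of $\alpha_l$, so
$$\sum_j\min(\mathbb EY_j^+,\mathbb EY_j^-)\ge N\sum_{l<n_0}\mathbb E\min(\alpha_l,1-\alpha_l)\ge Nn_0/4.$$

The items contribute independent count vectors, each with total $n_0$. By Cauchy–Schwarz,
$$\mathbb E\sum_{j,\pm}|Y_j^\pm-\mathbb EY_j^\pm|\le n_0\sqrt{2(M+1)N}=o(Nn_0).$$
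With probability $1-o(1)$, all labels are therefore correct and $Y:=\sum_j\min(Y_j^+,Y_j^-)\ge Nn_0/5$.

On this event, pair each early comparison with a different second-stage comparison of the same item. Joining positive and negative items at common rungs gives $Y$ walks $u,z_i,a_j,z_{i'},v$ that use disjoint rounds. Each walk contributes at least $(g(u)-g(v))^2/4$ to the sum in (1). The observable event
$$\mathcal D=\{\sigma_T^{\rm D}(u,v)^2\le20\rho\Delta^2/N\}$$
thus has $\mathbb P_1(\mathcal D)=1-o(1)$.

**Step 4: Conclusion.** Suppose some $\beta<\sqrt{N/(20\rho)}$ is valid. We have $h(u,v)=2\Delta$ under $\mathbb P_1$ and $h(u,v)=0$ under $\mathbb P_0$. The event $\mathcal D\cap\{\hat h(u,v)>\Delta\}$ then has probability at least $\frac34-o(1)$ under $\mathbb P_1$ and at most $\frac14$ under $\mathbb P_0$. This contradicts Step 2. ∎

### A.2 Proof of Proposition 2

Define $U(x)=\max_{z\in\mathcal X_t}[\psi(\hat f(z)-\hat f(x))+\omega(x,z)]$. The leader $x_t$ minimizes $U$, and the follower $x_t'$ attains the maximum in $U(x_t)$. Put $D=\hat f(x_t')-\hat f(x_t)$ and $w=\omega(x_t,x_t')$.

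If $D>0$, the slope bound on $\psi$ and the triangle inequality give
$$U(x_t)\le U(x_t')\le U(x_t)-D/\kappa_0+w.$$
Hence $D\le\kappa_0w$ in all cases, and
$$\psi(h(x_t^\star,x_t))\le U(x_t)=\psi(D)+w\le(1+\kappa_0/4)w.$$

Taking $z=x_t$ shows that $U(x_t)\ge0$. So $\psi(-D)\le w$, and therefore $\psi(h(x_t,x_t'))\le2w$. Since $\psi$ is increasing, and subadditive on $[0,\infty)$, we get $\psi(h(x_t^\star,x_t'))\le(3+\kappa_0/4)w$. Averaging the two bounds proves the claim. ∎

## B Proofs for the Minimax Regret

### B.1 Notation

Let $L=\log(eT)$ and $\kappa=1/\dot s(4S)$. Let $\Theta$ be a $1/T$-net of the ball of radius $S$ in $\mathbb R^p$, with $\log|\Theta|\lesssim L$. After increasing $\varepsilon$ by $1/T$, we can fix for each environment a function $g\in\mathcal G$ and a vector $\theta\in\Theta^m$ such that $\|f-f_\theta\|_\infty\le\varepsilon$. Here
$$f_\vartheta(x)=g(x)+\langle\vartheta_i,\phi(x)\rangle\qquad(x\in C_i,\ \vartheta\in\Theta^m).$$

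The history $H_t$ consists of $(\mathcal X_\tau,\ell_\tau,x_\tau,x_\tau',y_\tau)_{\tau<t}$ together with $\mathcal X_t$. We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on $H_t$. Under $\mathbb P_t$, the triple $(\ell_t,x_t,x_t')$ is independent of the environment.

For a block $P$, let $\mu_P=\pi_t(\cdot\mid P)$, and write $\mu_Pf$ for the mean of $f$ under $\mu_P$. Define
$$J_t(P)=\mathbb E_t\big[\mathbf 1\{x_t^\star\in P\}\,(f(x_t^\star)-\mu_Pf)\big]\ge0,\qquad\mathcal J^\ell=\mathbb E\sum_{t=1}^T\sum_{P\in\mathcal P_t^\ell}J_t(P).$$
Then $\mathcal J^0=0$. Both actions have law $\pi_t$, so $\mathbb ER^{\rm D}(T)\le\mathcal J^3/4$.

For a variable $Z$ determined by the environment and $H_t$, let $I_t(Z)$ be the mutual information $I(Z;y_t\mid\ell_t,x_t,x_t')$ under $\mathbb P_t$. Suppose such variables grow by appending messages, $Z_{t+1}=(Z_t,\zeta_t)$. Writing $\mathrm{Ent}$ for Shannon entropy,
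$$\mathrm{Ent}(Z_{t+1}\mid H_{t+1})\le\mathrm{Ent}(Z_t\mid H_t)-\mathbb EI_t(Z_t)+\mathrm{Ent}(\zeta_t).$$
Summing over $t$ gives
$$\mathbb E\sum_tI_t(Z_t)\le\mathrm{Ent}(Z_1)+\sum_t\mathrm{Ent}(\zeta_t).\tag{2}$$

### B.2 Passing from One Level to the Next

In the next lemma, the number of blocks multiplies the information term but not the confidence width.

**Lemma 6.** *Fix $H_t$, a level $\ell\in\{1,2,3\}$ and a family $\mathcal S\subseteq\mathcal P_t^\ell$. Let $\mathcal Q$ be the set of blocks of $\mathcal P_t^{\ell-1}$ contained in members of $\mathcal S$. Let $Z$ and an event $\mathcal E$ be determined by the environment and $H_t$. Let $\hat h$ be determined by $(Z,H_t)$, and let $w\ge0$ be determined by $H_t$ alone. Suppose that on $\mathcal E$ we have $|\hat h-h|\le w$ on $P\times P$ for every $P\in\mathcal S$. Then*
$$\frac1\kappa\sum_{P\in\mathcal S}J_t(P)\le\frac14\sum_{Q\in\mathcal Q}J_t(Q)+\frac12\sum_{P\in\mathcal S}\pi_t(P)\,(\mu_P\otimes\mu_P)w+\sqrt{\tfrac32|\mathcal Q|\,I_t(Z)}+2\mathbb P_t(\mathcal E^c).$$

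*Proof.* For $Q\in\mathcal Q$ with parent $P$, define
$$u_Q=(\mu_Q\otimes\mu_P)\psi(h),\qquad u_Q^Z=\mathbb E_t[u_Q\mid Z],\qquad w_Q=(\mu_Q\otimes\mu_P)w,\qquad\mathbf 1_Q=\mathbf 1\{x_t^\star\in Q\}.$$

**Step 1: Regret is controlled by $u_Q$.** Since $x_t^\star$ is optimal in $\mathcal X_t$, all candidates $x,x'$ satisfy
$$\psi(h(x,x'))\ge\psi(h(x_t^\star,x'))-\tfrac14h(x_t^\star,x)\ge\tfrac1\kappa h(x_t^\star,x')-\tfrac14h(x_t^\star,x).$$
Averaging over $\mu_Q\otimes\mu_P$ and summing gives
$$\sum_Q\mathbb E_t[\mathbf 1_Qu_Q]\ge\frac1\kappa\sum_PJ_t(P)-\frac14\sum_QJ_t(Q).$$

**Step 2: Replacing $u_Q$ by $u_Q^Z$.** The quantity $\hat u_Q=(\mu_Q\otimes\mu_P)\psi(\hat h)$ is a function of $Z$, and $|u_Q-\hat u_Q|\le w_Q/4+\mathbf 1_{\mathcal E^c}$. Conditioning on $Z$ gives $|u_Q^Z-\hat u_Q|\le w_Q/4+\mathbb P_t(\mathcal E^c\mid Z)$. The number $w_Q$ is fixed given $H_t$, and $\mathbb E_t\mathbf 1_Q=\pi_t(Q)$. Therefore
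$$\sum_Q\mathbb E_t[\mathbf 1_Q(u_Q-u_Q^Z)]\le\frac12\sum_Q\pi_t(Q)w_Q+2\mathbb P_t(\mathcal E^c).$$
The first sum on the right equals $\sum_P\pi_t(P)(\mu_P\otimes\mu_P)w$.

**Step 3: The information term.** By antisymmetry, $\sum_{Q\subseteq P}\pi_t(Q)u_Q=0$ for every $f$. We may thus center each term and apply Cauchy–Schwarz twice:
$$\sum_Q\mathbb E_t[\mathbf 1_Qu_Q^Z]=\sum_Q\mathbb E_t[\mathbf 1_Q(u_Q^Z-\mathbb E_tu_Q)]\le\Big(|\mathcal Q|\sum_Q\pi_t(Q)\,\mathrm{Var}_t(u_Q^Z)\Big)^{1/2}.$$

Let $v(x,x')=\mathrm{Var}_t(\mathbb E_t[\psi(h(x,x'))\mid Z])$. Jensen's inequality gives $\mathrm{Var}_t(u_Q^Z)\le(\mu_Q\otimes\mu_P)v$. Pinsker's inequality gives $I_t(Z)\ge2\,\mathbb E_tv(x_t,x_t')$.

With probability $\pi_t(Q)/3$, the algorithm picks level $\ell$ and a first action in $Q$. The pair then has law $\mu_Q\otimes\mu_P$. Hence $\sum_Q\pi_t(Q)\mathrm{Var}_t(u_Q^Z)\le\frac32I_t(Z)$. Combining the three steps proves the lemma. ∎

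### B.3 Describing the Opponents

For a power of two $N\le m$, say that a tier has *order* $N$ if its number of cells lies in $[N,2N)$. Cells in one tier have masses within a factor two of each other. So a tier $P$ of order $N$ satisfies
$$\mu_P(C_i)\le2/N\quad\text{for all }i.\tag{3}$$
Let $\mathcal S_t^N$ be the set of tiers of order $N$ in round $t$. Let $\beta\lesssim\sqrt L$ be the radius from Lemma 9.

**Lemma 7 (Short Descriptions).** *Fix $N$. There are widths $\sigma_t$ determined by $H_t$, variables $Z_t$ determined by the environment and $H_t$, and estimates $\hat f_t$ determined by $(Z_t,H_t)$, such that:*

*(a) for each $t$, with probability at least $1-1/T$, $|\hat f_t-f|\le\beta\sigma_t+\varepsilon$ on $\mathcal X$;*

*(b) $\mathbb E\sum_t\Sigma_t\lesssim mL+\varepsilon^2T$, where $\Sigma_t=\sum_{P\in\mathcal S_t^N}\pi_t(P)\,\mu_P\sigma_t^2$;*

*(c) $\mathbb E\sum_tI_t(Z_t)\lesssim b+mL^3/N$.*

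*Proof.* The construction is used only in the analysis. All ties are broken in a fixed order.

**Step 1: The widths.** We define kept rounds and widths together, by recursion on $t$. For $x\in C_i$, put
$$V_{i,t}=I+\sum_{\tau<t\text{ kept},\ x_\tau\in C_i}\phi(x_\tau)\phi(x_\tau)^\top,\qquad\sigma_t(x)=\|\phi(x)\|_{V_{i,t}^{-1}}.$$
Round $t$ is *kept* if $\ell_t=2$, the action $x_t$ lies in a tier $P\in\mathcal S_t^N$, and
$$\sigma_t(x_t)^2\ge\max\{\varepsilon^2,\ \tfrac14\mu_P\sigma_t^2\}.\tag{4}$$
These definitions involve only the observed history.

Splitting $\Sigma_t$ according to whether a point satisfies (4) gives
$$\Sigma_t\le\varepsilon^2+\tfrac14\Sigma_t+3\,\mathbb E_t\big[\mathbf 1\{t\text{ kept}\}\,\sigma_t(x_t)^2\big].$$
Applying the potential bound (7) in each cell yields $\sum_{t\text{ kept}}\sigma_t(x_t)^2\lesssim mL$. This proves (b).

**Step 2: The estimator and the messages.** We maintain an estimate $\hat\theta_t\in\Theta^m$ and set $\hat f_t=f_{\hat\theta_t}$. We also maintain a product distribution $\lambda$ on $\Theta^m$, initially uniform. In a round that is not kept, nothing changes and the message $\zeta_t$ is empty.

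Consider a kept round, with $x_t$ in cell $C_i$ and tier $P$. Write $\sigma=\sigma_t(x_t)>0$. Let $\tilde f_\vartheta(x)$ be $f_\vartheta(x)$ clipped to the interval $\hat f_t(x)\pm\beta\sigma_t(x)$. For $v\in\Theta$ and $\vartheta\in\Theta^m$, define
$$\Psi_v(\vartheta)=\sum_{x'}\mu_P(x')\,s\big(g(x_t)+\langle v,\phi(x_t)\rangle-\tilde f_\vartheta(x')\big).$$
This is the chance that $x_t$ wins if its own parameter is $v$ and its opponents follow $\tilde f_\vartheta$.

While some $v$ has $|\Psi_v(\theta)-\lambda\Psi_v|>\sigma$, perform a *correction*. Take the first such $v$ and let $e$ be the sign of the difference. Append $(v,e)$ to $\zeta_t$, and update
$$\lambda(\vartheta)\ \propto\ \lambda(\vartheta)\exp\big(e\eta\Psi_v(\vartheta)\big),\qquad\eta=\frac{2N}{\beta^2\sigma}.$$
When no such $v$ remains, record the predictions $F_t(v)=\lambda\Psi_v$. Let $\hat\theta_{i,t+1}$ minimize $\sum_\tau(y_\tau-F_\tau(v))^2$ over $v\in\Theta$, where the sum runs over the kept rounds $\tau\le t$ with $x_\tau\in C_i$.

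Set $Z_t=(g,\zeta_1,\dots,\zeta_{t-1})$. All updates before round $t$ can be replayed from $(Z_t,H_t)$, so this pair determines $\hat f_t$.

**Step 3: There are few corrections.** The function $\Psi_v$ is a sum of terms, one per cell, and the $j$-th term depends only on $\vartheta_j$. Hence $\lambda$ remains a product distribution.

Because of the clipping, the $j$-th term has oscillation $o_j\le\frac\beta2\mu_P[\mathbf 1_{C_j}\sigma_t]$. By Cauchy–Schwarz, (3) and (4),
$$\sum_jo_j^2\le\frac{\beta^2}4\cdot\frac2N\cdot\mu_P\sigma_t^2\le\frac{2\beta^2\sigma^2}N.$$
Apply Hoeffding's lemma to each coordinate of $\lambda$. A correction increases $\log\lambda(\theta)$ by
$$e\eta\Psi_v(\theta)-\log\lambda\big[\exp(e\eta\Psi_v)\big]\ \ge\ \eta\sigma-\frac{\eta^2}8\sum_jo_j^2\ \ge\ \frac N{\beta^2}.$$
Initially $\log\lambda(\theta)=-m\log|\Theta|$, and this quantity never exceeds zero. On every sample path, therefore,
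$$\sum_t|\zeta_t|\le\frac{\beta^2m\log|\Theta|}N\lesssim\frac{mL^2}N.$$

Messages are words over an alphabet of size $2|\Theta|$. The weights $(1-1/T)(2|\Theta|T)^{-|\zeta|}$ form a probability distribution on such words. Gibbs' inequality gives
$$\mathrm{Ent}(\zeta_t)\le2/T+\mathbb E|\zeta_t|\log(2|\Theta|T).$$
Together with (2), $\mathrm{Ent}(g)\le b$ and $N\le m$, this proves (c).

**Step 4: The estimates are accurate.** Condition on the environment, and use the filtration generated by $(H_t,\ell_t,x_t)$. The opponent $x_t'$ is thus treated as part of the noise. The decision to keep a round and the predictions $F_t$ are both measurable in this filtration. In a kept round, the conditional mean of $y_t$ is
$$\bar y_t=\sum_{x'}\mu_P(x')\,s(f(x_t)-f(x')).$$

Apply Lemma 9 to the kept rounds of each cell $i$, with $\varphi_t=\phi(x_t)$ and $v^\circ=\theta_i$. With probability at least $1-m/T^2\ge1-1/T$, its conclusion holds in all cells. On this event, we show by induction that all rounds are faithful in the sense of that lemma.

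Suppose all rounds before $t$ are faithful. Then $|\hat f_t-f_\theta|\le\beta\sigma_t$ everywhere, so the clipping does not alter $f_\theta$. If round $t$ is kept and $x_t\in C_i$, it follows that for all $v\in\Theta$,
$$|\Psi_{\theta_i}(\theta)-\bar y_t|\le\frac\varepsilon2\le\sigma,\qquad|\Psi_v(\theta)-\Psi_{\theta_i}(\theta)|\ge\frac{|\langle v-\theta_i,\phi(x_t)\rangle|}\kappa,\qquad|F_t(v)-\Psi_v(\theta)|\le\sigma.$$
These three bounds show that round $t$ is faithful. The induction gives $|\hat f_t-f_\theta|\le\beta\sigma_t$ for all $t$, which proves (a). ∎

### B.4 Proof of Theorem 5

We apply Lemma 6 at each of the three levels.

**Level 1: Within cells.** For each cell $i$, apply Lemma 9 conditionally on the environment, with
$$\varphi_t=\phi(x_t)-\phi(x_t'),\qquad F_t(v)=s\big(g(x_t)-g(x_t')+\langle v,\varphi_t\rangle\big),\qquad v^\circ=\theta_i.$$
The filtration now includes both actions. Denote the design matrix by $V'_{i,t}$. We use the rounds in which $\ell_t=1$, $x_t\in C_i$ and $\|\varphi_t\|_{(V'_{i,t})^{-1}}\ge\varepsilon$. In these rounds $|F_t(\theta_i)-\bar y_t|\le\varepsilon/2$, so all of them are faithful.

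The resulting estimates are determined by $Z=g$ and $H_t$. With probability at least $1-1/T$, they approximate $h$ within every cell to accuracy
$$w_t(x,x')=\beta\|\phi(x)-\phi(x')\|_{(V'_{i,t})^{-1}}+2\varepsilon.$$
By (7) and Cauchy–Schwarz,
$$\mathbb E\sum_t\sum_{P\in\mathcal P_t^1}\pi_t(P)(\mu_P\otimes\mu_P)w_t=3\,\mathbb E\sum_t\mathbf 1\{\ell_t=1\}\,w_t(x_t,x_t')\lesssim\beta\big(\sqrt{mLT}+\varepsilon T\big).$$
Here $|\mathcal Q|\le A$, and $\mathbb E\sum_tI_t(g)\le b$ by (2). Lemma 6 gives
$$\mathcal J^1\lesssim L\sqrt{mT}+L\varepsilon T+\sqrt{AbT}.\tag{5}$$

**Level 2: Within tiers.** For each order $N$, take $\mathcal S=\mathcal S_t^N$ and use $Z_t$ and $\hat f_t$ from Lemma 7, with
$$w(x,x')=\beta\sigma_t(x)+\beta\sigma_t(x')+2\varepsilon.$$
The width term of Lemma 6 is at most $\beta\sqrt{\Sigma_t}+\varepsilon$. By Lemma 7(b), its expected sum over rounds is $\lesssim\beta(\sqrt{mLT}+\varepsilon T)$.

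There are $O(L)$ tiers, so $|\mathcal Q|\lesssim\min\{A,NL\}$. By Lemma 7(c),
$$\mathbb E\sum_t\sqrt{|\mathcal Q|\,I_t(Z_t)}\lesssim\sqrt{T\min\{A,NL\}\Big(b+\frac{mL^3}N\Big)}\le\sqrt{T(Ab+mL^4)}.$$
By Lemma 7(a), the failure terms sum to $O(1)$.

We now sum over the $O(L)$ orders. In each round, a cell belongs to at most one tier, and the residual block contributes at most $2S/T$. Hence
$$\mathcal J^2\lesssim\mathcal J^1+L\sqrt{T(Ab+mL^4)}+L^2\varepsilon T.\tag{6}$$

**Level 3: Across tiers.** Take $Z=(g,\theta)$ and $w=2\varepsilon$. There is no failure event. We have $|\mathcal Q|\lesssim\min\{A,L\}$ and $\mathrm{Ent}(Z)\lesssim b+mL$, so
$$\mathcal J^3\lesssim\mathcal J^2+\varepsilon T+\sqrt{T(Ab+mL^2)}.$$
Together with (5) and (6), this proves the bound for NestedTS.

**From priors to the worst case.** Since $\mathcal X$ and $T$ are finite, the learner has finitely many deterministic strategies. Each environment defines a bounded vector of expected regrets, indexed by these strategies. Apply the minimax theorem to the simplex of mixed strategies and the closed convex hull of these vectors. This gives
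$$\min_{\text{mixed strategies}}\ \sup_{\text{environments}}\mathbb ER^{\rm D}(T)=\sup_{\text{finitely supported priors}}\ \min_{\text{strategies}}\mathbb ER^{\rm D}(T).$$
The guarantee for NestedTS bounds the right side. ∎

### B.5 Proof of Theorem 3

**Upper bounds.** The $K$-armed bound is Theorem 5 with $(m,b,\varepsilon)=(K,0,0)$.

For the Matérn class, let $m$ be the largest power of $2^d$ not exceeding $m_\star$. Let $\varepsilon=c_2\sqrt{m/T}$ for a large constant $c_2$, and apply Proposition 4.

- If $A\ge T^{d/(2\nu+d)}$, then $\sqrt{m/T}\asymp m^{-\nu/d}$, so $b=0$.
- Otherwise $m^{2+2\nu/d}\asymp AT$, so $Ab\lesssim ATm^{-1-2\nu/d}\log T\lesssim m\log T$.

On any finite subdomain, Theorem 5 therefore gives regret $\lesssim\sqrt{m_\star T}\log^4T$, regardless of the size of the subdomain.

The RKHS ball is equicontinuous. So there is a rounding map $x\mapsto[x]$ with finite range such that $|f(x)-f([x])|\le T^{-2}$ for all $f$ in the ball. Give the rounded candidate sets to the finite learner, and play preimages of its choices selected by a fixed rule.

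For a deterministic environment, each rounded set is a function of the finite learner's history, so it defines a valid finite environment. Winning probabilities in the two games differ by at most $T^{-2}$. The games can thus be coupled to agree with probability at least $1-1/T$, and their expected regrets differ by $O(1)$.

**Lower bounds.** We combine the arguments of Auer et al. (2002) and Scarlett et al. (2017). Take $n$ disjoint groups of $A$ points, where $nA\le T$. Offer each group for $T_0=\lfloor T/n\rfloor$ consecutive rounds. In each group, one independent uniformly chosen point has utility $\Delta=c\sqrt{A/T_0}$, where $c\le\frac12$. The other points have utility zero.

Fix a group and condition on the history before it is offered. Let $N_j$ count the plays of point $j$ in either position, so that $\sum_jN_j=2T_0$. Let $\mathbb P_j$ be the law when $j$ is the good point, and $\mathbb P_0$ the law when all utilities in the group vanish. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\Delta^2\mathbb E_0N_j/8$. The inequalities of Pinsker and Jensen give
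$$\frac1A\sum_j\mathbb E_jN_j\le\frac{2T_0}A+2T_0\sqrt{\frac{\Delta^2T_0}{8A}}\le\frac32T_0.$$
Each group thus costs at least $\psi(\Delta)T_0/4$, and the total regret is $\gtrsim\sqrt{nAT}$.

It remains to choose $n$. Since $\mathfrak R$ is nondecreasing in $A$, we may reduce $A$ when needed.

For $K$ arms, assume $A\le K$ and take $n=\lfloor K/A\rfloor$ and $c\le B$.

For the Matérn class, assume $A\le T^{d/(2\nu+d)}$. Then $m_\star=(AT)^{d/(2\nu+2d)}\ge A$, and we take $n=\lfloor m_\star/A\rfloor$. By Lemma 10, the utilities extend to a function with
$$\|f\|_k\lesssim(nA)^{\nu/d}\sqrt n\,\Delta\lesssim c\,\frac{m_\star^{1+\nu/d}}{\sqrt{AT}}=c.$$
This is at most $B$ when $c$ is small enough. ∎

## C Helper Lemmas

**Lemma 8 (Least Squares).** *Let $\Theta$ be finite and let $(\mathcal F_t)$ be a filtration. Let $y_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable, with $\bar y_t=\mathbb E[y_t\mid\mathcal F_t]$. Let $\iota_t\in\{0,1\}$ and $F_t:\Theta\to\mathbb R$ be $\mathcal F_t$-measurable. Let $\hat v_t$ minimize $\sum_{\tau<t}\iota_\tau(y_\tau-F_\tau(v))^2$, and put $D_t(v)=\sum_{\tau<t}\iota_\tau(F_\tau(v)-\bar y_\tau)^2$. With probability at least $1-\delta$, for all $t$ and $v$,*
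$$D_t(\hat v_t)\le3D_t(v)+4\log(2|\Theta|/\delta).$$

*Proof.* Let $M_t(v)=2\sum_{\tau<t}\iota_\tau(y_\tau-\bar y_\tau)(F_\tau(v)-\bar y_\tau)$. By Hoeffding's lemma, $\exp(\pm M_t(v)-D_t(v)/2)$ are supermartingales. Ville's inequality and a union bound give $|M_t(v)|\le D_t(v)/2+\log(2|\Theta|/\delta)$ for all $t$ and $v$. The claim follows because $\hat v_t$ minimizes $D_t-M_t$. ∎

Now let $\Theta$ be the net from Appendix B.1. Let $\varphi_t\in\mathbb R^p$ be $\mathcal F_t$-measurable with $\|\varphi_t\|_2\le2$. Put $V_t=I+\sum_{\tau<t}\iota_\tau\varphi_\tau\varphi_\tau^\top$ and $\varsigma_t=\|\varphi_t\|_{V_t^{-1}}$. Since $a\le3\log(1+a)$ on $[0,4]$, the usual determinant identity gives
$$\sum_{t\le T}\iota_t\varsigma_t^2\le3\log\det V_{T+1}\le3p\log(1+4T).\tag{7}$$

**Lemma 9 (Regression with Shrinking Errors).** *Fix $v^\circ\in\Theta$. Call round $t$ faithful if $\iota_t=0$, or if*
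$$|F_t(v^\circ)-\bar y_t|\le2\varsigma_t\qquad\text{and}\qquad|F_t(v)-\bar y_t|\ge\frac{|\langle v-v^\circ,\varphi_t\rangle|}\kappa-2\varsigma_t\quad\text{for all }v\in\Theta.$$
*There is a number $1\le\beta\lesssim\sqrt L$, depending only on $p$, $S$ and $T$, for which the following holds with probability at least $1-T^{-2}$. For every $t\le T$, if all rounds before $t$ are faithful, then $\|\hat v_t-v^\circ\|_{V_t}\le\beta$.*

*Proof.* Work on the event of Lemma 8 with $\delta=T^{-2}$. The first condition and (7) give $D_t(v^\circ)\lesssim L$, and hence $D_t(\hat v_t)\lesssim L$. The second condition then gives
$$\|\hat v_t-v^\circ\|_{V_t}^2\le4S^2+2\kappa^2\Big(D_t(\hat v_t)+4\sum_{\tau<t}\iota_\tau\varsigma_\tau^2\Big)\lesssim L.\qquad∎$$

We use three standard facts about the $L^2$-Sobolev space $W^r$ of order $r=\nu+d/2$.

- **(F1)** The Matérn RKHS on $[0,1]^d$ equals $W^r([0,1]^d)$, with equivalent norms (Wendland, 2005, Chapter 10, together with restriction to the cube).
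- **(F2)** On a cube $C$ of side $l$, let $e(C)$ be the best sup-norm error in approximating $f$ by a polynomial of degree less than $r$. Then $e(C)\lesssim l^\nu|f|_{W^r(C)}$, with the Slobodeckij seminorm when $r$ is fractional. This is the Bramble–Hilbert lemma (Dupont and Scott, 1980), combined with the Sobolev embedding and rescaling.
- **(F3)** The unit ball of $W^r([0,1]^d)$ has sup-norm metric entropy $O(\eta^{-d/r})$ at scale $\eta$ (Birman and Solomjak, 1967).

**Lemma 10 (Interpolation).** *For every $n$, there are points $z_1,\dots,z_n\in[0,1]^d$ with the following property. For each $a\in\mathbb R^n$, some $g$ satisfies $g(z_i)=a_i$ for all $i$ and $\|g\|_k\lesssim n^{\nu/d}\|a\|_2$.*

*Proof.* Let the $z_i$ be centers of distinct grid cubes of side $l=1/\lceil n^{1/d}\rceil$. Take a smooth $\chi$ supported in $(-\frac12,\frac12)^d$ with $\chi(0)=1$, and set $g=\sum_ia_i\chi((\cdot-z_i)/l)$. The supports are disjoint, so $\|g\|_{W^j}\lesssim l^{d/2-j}\|a\|_2$ for $j=0$ and $j=\lceil r\rceil$. The Sobolev interpolation inequality gives the same bound for $j=r$, and (F1) concludes the proof. ∎

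**Proof of Proposition 4.** We use the adaptive refinement of Birman and Solomjak (1967). Let the cells be the $m$ dyadic cubes of side $m^{-1/d}$. Let $\phi$ list the monomials of degree less than $r$ in the rescaled coordinates of a cell, normalized so that $\|\phi\|_2\le1$. On any dyadic cube, a best approximating polynomial is bounded by $2B$. Its rescaled coefficients therefore have norm $O(1)$.

Call a dyadic cube *bad* if $e(C)>\varepsilon/2$. The squared seminorms of disjoint cubes sum to at most $|f|_{W^r}^2\lesssim1$. By (F2), at most $O(\varepsilon^{-2}l^{2\nu})$ cubes of side $l$ are bad. It follows that the cells contain $n\lesssim\varepsilon^{-2}m^{-2\nu/d}$ bad cubes in total, over all scales, and that each has side $\gtrsim\varepsilon^{1/\nu}$.

On a good cell, set $g=0$ and let $\theta_i$ give the best polynomial. On a bad cell, set $\theta_i=0$ and subdivide until all pieces are good. On each piece, let $g$ be the best polynomial with its coefficients rounded to an $\varepsilon/2$-net. The total error is at most $\varepsilon$.

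The function $g$ is specified by at most $2^dn$ pieces. Each piece has $\varepsilon^{-O(1)}$ possible locations and coefficient vectors. This gives the stated bound on $b$. If $\varepsilon\ge c_1m^{-\nu/d}$ for a large enough $c_1$, no cell is bad and $\mathcal G=\{0\}$ suffices. ∎
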